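\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\Rem}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\title[Sharp rates for the jump-modified MMD flow]{Sharp Convergence Rates for the Jump-Modified MMD Gradient Flow with Energy Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
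Desai, Liu, Roplekar, and Rosenzweig added jumps to the Wasserstein gradient flow of the squared maximum mean discrepancy with kernel $-|z|^q$, $0<q<2$, and proved convergence to the target, without a rate, from data with finite second moment. We find the optimal rate for compactly supported square-integrable targets and a class of jump rates that includes their Gaussian example. If the source has a finite moment of order $r\in[\max\{1,q\},2]$, the squared discrepancy is $O(t^{-(2r-q)/(r+2-q)})$, and this exponent cannot be improved. For $r<2$, the rate holds if and only if the initial mass outside the ball of radius $s$ is $O(s^{-r})$. We also prove a \L{}ojasiewicz inequality valid along the whole trajectory, which answers a question of those authors in this setting. For general targets and jump rates, we remove the second-moment assumption on the source and give a modulus of convergence when the proposal is locally bounded below. For $1\le q<2$, in the setting of the optimal rate, the $N$-particle process has expected squared discrepancy $O(t^{-1}+N^{-1})$.
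\end{abstract}
\maketitle

\section{Introduction}
The maximum mean discrepancy (MMD) compares probability measures through averages of a kernel, and descending it is a common way to fit a source to a target \cite{AKSG}. For the energy kernels
\[
 K(z)=-|z|^q,\qquad 0<q<2,
\]
Desai, Liu, Roplekar, and Rosenzweig \cite{DLRR} recently supplemented the Wasserstein gradient flow with jumps. They proved that the modified flow converges to the target when the data have finite second moments \cite[Theorem~1.4]{DLRR}. Their proof uses compactness and gives no rate. They ask for rates, and in particular for a \L{}ojasiewicz inequality on a class of densities that eventually contains the solution \cite[Section~5]{DLRR}.

We obtain such an inequality and identify the optimal rate. The idea is that the two mechanisms act at different distances. Jumps control the energy near the target. Far from the target the discrepancy is a positive measure, and this lets us localize a virial identity so that transport controls the remaining energy. The optimal rate is set by the far field.

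\subsection{The jump-modified flow}
Throughout, $d+q\ge2$. We fix $p>d/(d+q-2)$, with $p=\infty$ when $d=q=1$, and put $r_0=\max\{1,q\}$. We write $\M_a(\rho)=\int|x|^a\,d\rho$, and $\PP_a$ for the probability measures on $\R^d$ with $\M_a<\infty$. The closed ball of radius $R$ about the origin is $B_R$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. A probability density in $\PP_{r_0}\cap L^p$ is called \emph{admissible}. The following hypothesis is always in force.

\begin{assumption}\label{ass:general}
The target $\mu$ belongs to $\PP_2\cap L^p$. The proposal $\kappa\in\PP_3$ is a density with full support. The spatial rate $\lambda$ is bounded, Lipschitz, and everywhere positive.
\end{assumption}

The first variation, the squared MMD, and the acceptance factor of a source $\rho$ are
\[
 f=K*(\rho-\mu),\qquad \E(\rho)=\frac12\int f\,d(\rho-\mu),\qquad \zeta(x,y)=[f(x)-f(y)]_+ .
\]
The equation introduced in \cite{DLRR} is
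\begin{equation}\label{eq:pde}
\begin{gathered}
 \partial_t\rho=\nabla\cdot(\rho\nabla f)+J(\rho),\\
 \int\varphi\,dJ(\rho)=\iint(\varphi(x+z)-\varphi(x))\lambda(x)\zeta(x,x+z)\kappa(z)\,dz\,d\rho(x),
\end{gathered}
\end{equation}
and its dissipation is
\begin{equation}\label{eq:D}
 \D(\rho)=\int|\nabla f|^2\,d\rho+\iint\lambda(x)\zeta(x,x+z)^2\kappa(z)\,dz\,d\rho(x).
\end{equation}

We use the well-posedness result \cite[Theorem~1.2 and Definition~2.1]{DLRR}. Every admissible $\rho_0$ generates a unique global weak solution of \eqref{eq:pde} with the following properties. Each $\rho_t$ is admissible, and $t\mapsto\rho_t$ is continuous in $W_1$ and in $L^1_{\rm loc}$. The field $\nabla f$ is continuous in $(t,x)$ and is bounded in $W^{1,\infty}$ on bounded time intervals.

\subsection{Main results}
For $q/2<r\le2$, define
\[
 \gamma_r=\frac{2r-q}{r+2-q},\qquad
 Q_S(\rho)=\int(|x|\wedge S)^2\,d\rho,\qquad
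 \T_r(\rho)=\sup_{S\ge1}S^{r-2}Q_S(\rho).
\]
Then $\T_r\le\M_r$, $\T_2=\M_2$, and $\gamma_2=1$. For $r<2$ we have $\gamma_r<1$, and $\T_r(\rho)$ is finite exactly when $\rho(|x|>s)=O(s^{-r})$. Our first result is static.

\begin{theorem}[\L{}ojasiewicz inequality]\label{thm:loj}
Suppose that $\mu\in L^2$ has compact support and that $\kappa$ has a positive lower bound on every ball. For $q/2<r\le2$ and $M>0$, there is $c>0$ such that every admissible $\rho$ with $\T_r(\rho)\le M$ satisfies
\[
 \D(\rho)\ge c\,\E(\rho)^{1+1/\gamma_r}.
\]
\end{theorem}

To apply this along the flow, one needs a bound on $\T_r(\rho_t)$ that is uniform in time. We prove one under the following hypothesis.

\begin{assumption}\label{ass:sharp}
The target belongs to $L^2$ and has compact support. The proposal is radial and bounded, belongs to $\PP_6$, and has a positive lower bound on every ball. The spatial rate equals a constant $\lambda_\infty$ outside some ball.
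\end{assumption}

The Gaussian proposal and capped spatial rate suggested in \cite[Section~1.2]{DLRR} meet these conditions. The target need not be smooth or bounded below, and its support need not be connected. The rate $\lambda$ is held fixed as $\rho_0$ varies.

\begin{theorem}[Sharp rate of convergence]\label{thm:sharp}
Let Assumption~\ref{ass:sharp} hold, and let $r_0\le r\le2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\rho_0$ is admissible and $\T_r(\rho_0)\le M$, then for all $t\ge0$,
\[
 \E(\rho_t)\le C(1+t)^{-\gamma_r},\qquad
 \T_r(\rho_t)\le C,\qquad
 \D(\rho_t)\ge c\,\E(\rho_t)^{1+1/\gamma_r}.
\]
The constants $C,c>0$ depend only on $d,q,r,\mu,\kappa,\lambda$, and $M$.
\item If $r<2$ and $\rho_0$ is admissible, then
\[
 \E(\rho_t)=O(t^{-\gamma_r})\ \text{ as }t\to\infty
 \quad\Longleftrightarrow\quad
 \rho_0(|x|>s)=O(s^{-r})\ \text{ as }s\to\infty.
\]
\item There are $M,c>0$ such that, for every sufficiently large $T$, some admissible $\rho_0$ with $\M_r(\rho_0)\le M$ satisfies $\E(\rho_T)\ge cT^{-\gamma_r}$.
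\end{enumerate}
\end{theorem}

For finite-second-moment data, therefore, the second moment stays bounded, the inequality $\D\ge c\,\E^2$ holds from time zero, and $\E(\rho_t)=O(1/t)$. The exponents do not depend on the dimension, and there is no smallness condition.

We next return to Assumption~\ref{ass:general} alone. Put
\[
 \omega(R)=\min\Bigl\{1,\ \inf_{B_R}\lambda\cdot\operatorname*{ess\,inf}_{B_{2R}}\kappa\Bigr\}.
\]

\begin{theorem}[Convergence for general targets]\label{thm:general}
For every admissible $\rho_0$, we have $\E(\rho_t)\to0$ as $t\to\infty$. Moreover, there are $L=L(d,q)$ and constants $C,\theta>0$, depending on the data, such that
\begin{equation}\label{eq:modulus}
 \E(\rho_t)\le C\Bigl[\bigl(t\,\omega(LR)\bigr)^{-\theta}+\mu(|x|>R)^\theta\Bigr]
 \qquad\text{for all }t,R\ge1\text{ with }\omega(LR)>0.
\end{equation}
\end{theorem}

The first assertion contains \cite[Theorem~1.4]{DLRR} and lowers the moment required of $\rho_0$ from $2$ to $r_0$, the order needed for well-posedness. To illustrate \eqref{eq:modulus}, suppose that $\inf\lambda>0$. A Gaussian proposal then gives an algebraic rate for sub-Gaussian targets and a negative power of $\log t$ for all targets. A proposal with a polynomial lower bound gives an algebraic rate for all targets.

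Finally, consider the particle process of \cite[Section~4.1]{DLRR}, with empirical measure $\rho^N_t=N^{-1}\sum_i\delta_{x_i(t)}$. Here $f=K*(\rho_t^N-\mu)$, and $\nabla f$ is computed with the convention $\nabla K(0)=0$. Particle $i$ moves with velocity $-\nabla f(x_i)$ and jumps to $y$ at rate $\lambda(x_i)\zeta^N(x_i,y)\kappa(y-x_i)\,dy$, where
\[
 \zeta^N(x,y)=\bigl[f(x)-f(y)-|x-y|^q/N\bigr]_+ .
\]

\begin{theorem}[Target approximation by particles]\label{thm:particle}
Let Assumption~\ref{ass:sharp} hold, and let $1\le q<2$ and $N\ge2$. Suppose that the initial positions are almost surely distinct, are independent of the driving noise, and satisfy $\mathbb E\,\M_2(\rho^N_0)\le M$. Then
\[
 \mathbb E\Bigl[\sup_{s\ge t}\E(\rho^N_s)\Bigr]\le C\Bigl(\frac1{1+t}+\frac1N\Bigr),\qquad t\ge0,
\]
where $C$ depends only on $d,q,\mu,\kappa,\lambda$, and $M$.
\end{theorem}

The corresponding statement in \cite[Section~4.4]{DLRR} is qualitative and assumes that $\rho_0^N$ approximates a fixed density. Our proof makes no mean-field comparison.

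\subsection{Prior and related work}
The closest work is \cite{DLRR}. Its decay estimate \cite[Proposition~1.8]{DLRR} concerns $q=1$ on a finite interval during which source and target remain well separated. We build on two of its arguments: pairing the first variation with $\rho-\mu$, used there to prove rigidity, and the second-moment identity, used there to pass from narrow to MMD convergence. Section~\ref{sec:virial} localizes both and combines them. The bound of the energy by acceptance factors is also a version of the duality gap of Frank and Wolfe \cite{FW}, and our slowly varying cutoffs follow the pattern of the IMS localization formula \cite{Simon}.

For transport without jumps, Rosenzweig, Slep\v cev, and Wang \cite{RSW} develop the Euclidean theory. They translate a source far from the target to rule out a decay modulus that is uniform over all data. For Theorem~\ref{thm:sharp}(iii), we translate only a small part of the mass. On the torus, Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCF} prove exponential convergence in the Coulomb case and local polynomial convergence for smoother kernels. Lin and Rigollet \cite{LR} obtain the rate $o(1/t)$ toward the uniform measure on closed manifolds by using entropy as an auxiliary Lyapunov functional. Lemma~\ref{lem:entropy} uses a weighted and truncated entropy in a similar role.

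Deriving algebraic decay from relations among energy, dissipation, and a distance is the method of Otto and Westdickenberg \cite{OW}; here $Q_S$ replaces the squared distance. The last step in the proof of \eqref{eq:modulus} is a continuous analogue of an argument for greedy algorithms \cite{DT}. The upwind jump operator comes from \cite{EPSS}, and its reduction to transport for slowly varying potentials underlies the local limit in \cite{EHS}. That the energy controls moments of order below $q/2$ is known \cite{FH,RSW}. Lemma~\ref{lem:tail} gives the scale-invariant form that we need.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects tail and moment estimates. Section~\ref{sec:virial} proves the localized virial inequality and Theorem~\ref{thm:loj}. Theorems~\ref{thm:general}, \ref{thm:sharp}, and~\ref{thm:particle} are proved in Sections~\ref{sec:general}, \ref{sec:sharp}, and~\ref{sec:particle}, respectively. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app} contains elementary kernel bounds and the energy identity.

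\section{Energy preliminaries}\label{sec:prelim}
\subsection{Tails controlled by the energy}
For a signed measure $\sigma$ with zero mass and finite $q$-th absolute moment, set
\begin{equation}\label{eq:fourier}
 \|\sigma\|^2=\frac12\iint K(x-y)\,d\sigma(x)\,d\sigma(y)=c_{d,q}\int\frac{|\widehat\sigma(\xi)|^2}{|\xi|^{d+q}}\,d\xi .
\end{equation}
The second equality is \cite[Lemma~2.1]{RSW}. Thus $\E(\rho)=\|\rho-\mu\|^2$. Since $\|\delta_x-\delta_y\|^2=|x-y|^q$, Cauchy--Schwarz gives
\begin{equation}\label{eq:holder}
 |K*\sigma(x)-K*\sigma(y)|\le2\|\sigma\|\,|x-y|^{q/2}.
\end{equation}
For a finite positive measure $\nu$ on $\R^d\setminus\{0\}$, and for $x,y\ne0$, define
\[
 [\nu]^2=\int_0^\infty\nu(|x|>s)^2s^{q-1}\,ds,\qquad
 \Gamma(x,y)=(|x||y|)^{q/2}\Bigl(\frac{|x|\wedge|y|}{|x|\vee|y|}\Bigr)^{\tau},
\]
where $\tau=\frac14\min\{q,2-q\}$.

\begin{lemma}\label{lem:tail}
The following hold with constants depending only on $d$, $q$, and $a$.
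\begin{enumerate}[label=\textup{(\alph*)}]
\item If $a<q/2$ and $s>0$, then $\int_{|x|>s}|x|^a\,d\nu\le Cs^{a-q/2}[\nu]$.
\item $\iint\Gamma\,d\nu\,d\nu'\le C[\nu][\nu']$.
\item If $\sigma$ is as in \eqref{eq:fourier} and is nonnegative outside $B_R$, then $[\one_{|x|>2R}\,\sigma]\le C\|\sigma\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity, $s^q\nu(|x|>s)^2\le C\int_{s/2}^s\nu(|x|>u)^2u^{q-1}\,du$. In particular $\nu(|x|>s)\le Cs^{-q/2}[\nu]$, and summing over dyadic shells gives (a). The numbers $a_j=2^{jq/2}\nu(|x|>2^j)$ satisfy $\sum_{j\in\mathbb Z}a_j^2\le C[\nu]^2$. The integral in (b) is at most $C\sum_{i,j}2^{-\tau|i-j|}a_ia_j'$, so Young's inequality gives (b).

For (c), dilate so that $R=1$. Take a radial $\varphi\in C_c^\infty$ with $\one_{B_{1/2}}\le\varphi\le\one_{B_1}$. For $s\ge2$, positivity and zero mass give $0\le\sigma(|x|>s)\le-\int\varphi(x/s)\,d\sigma$. By Fourier inversion and Cauchy--Schwarz,
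\[
 \sigma(|x|>s)^2\le\|\widehat\varphi\|_{L^1}\int s^d|\widehat\varphi(s\xi)|\,|\widehat\sigma(\xi)|^2\,d\xi .
\]
Since $\int_0^\infty s^{d+q-1}|\widehat\varphi(s\xi)|\,ds=C|\xi|^{-d-q}$, the range $s\ge2$ contributes at most $C\|\sigma\|^2$. For the range $s<2$, use the displayed bound at $s=2$ and $|\widehat\varphi(2\xi)|\le C|\xi|^{-d-q}$.
\end{proof}

We measure the energy beyond radius $S$ by $H_S(\rho)=[\one_{|x|>S}\,\rho]^2$. Because $\rho(|x|>s)\le s^{-2}Q_s$, for $r>q/2$ we have
\begin{equation}\label{eq:H}
 Q_s\le Ms^{2-r}+M'\ \text{ for all }s\ge S
 \quad\Longrightarrow\quad
 H_S\le C\bigl(M^2S^{q-2r}+(M')^2S^{q-4}\bigr).
\end{equation}

\subsection{Dissipation and truncated moments}
Along a solution, write $\E(t)=\E(\rho_t)$, and similarly for the other functionals. By Lemma~\ref{lem:identity}, Lipschitz functions may be used as test functions in \eqref{eq:pde}, and $\E'=-\D$. Set
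\[
 \ell(t)=\int_0^t\D(s)^{1/2}\,ds .
\]
Then $\ell(t)-\ell(s)\le((t-s)\E(s))^{1/2}$. Summing over dyadic intervals shows that, if $T\ge2$ and $\E(t)\le A(1+t)^{-\gamma}$ on $[0,T]$, then
\begin{equation}\label{eq:length}
 \ell(T)^2\le\begin{cases}C_\gamma AT^{1-\gamma},&0<\gamma<1,\\ CA\log^2T,&\gamma=1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:moment}
For $S>0$, $T\ge1$, and $0\le t\le T$,
\begin{equation}\label{eq:Q3}
 Q_S(t)\le C\bigl(T^{2/(4-q)}+Q_S(0)+\ell(t)^2\bigr),
\end{equation}
where $C$ depends only on $\kappa$, $\lambda$, and $\E(0)$. If $\kappa\in\PP_4$, then
\begin{equation}\label{eq:Q4}
 Q_S(t)\le C_{\kappa,\lambda}\bigl(1+Q_S(0)+\ell(t)^2\bigr).
\end{equation}
If $\mu$ is supported in $B_R$ and $S\ge2R$, then
\begin{equation}\label{eq:backward}
 \rho_0(|x|\ge2S)\le C_{d,q,\kappa,\lambda}\bigl(S^{-q/2}\E(t)^{1/2}+S^{-2}\ell(t)^2\bigr).
\end{equation}
\end{lemma}

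\begin{proof}
Let $u\ge0$ be bounded and $1$-Lipschitz, and put $y(t)=\int u^2\,d\rho_t$. Expanding the square and applying Cauchy--Schwarz, we get
\[
 -C(y\D)^{1/2}\le y'\le C(y\D)^{1/2}+\iint|z|^2\lambda(x)\zeta(x,x+z)\kappa(z)\,dz\,d\rho_t(x).
\]
If $\kappa\in\PP_4$, the last term is at most $C\D^{1/2}$. In general, split it at $|z|=Z:=T^{2/(4-q)}$ and use \eqref{eq:holder} on the outer part. Since $\kappa\in\PP_3$, the result is at most $CZ^{1/2}\D^{1/2}+CZ^{q/2-1}$, and $TZ^{q/2-1}=Z$. Take $u=|x|\wedge S$, integrate, and absorb $\sup_{[0,t]}y$ by Young's inequality. This proves \eqref{eq:Q3} and \eqref{eq:Q4}.

The lower bound on $y'$ gives $y(0)\le2y(t)+C\ell(t)^2$. Take $u=(|x|-S)_+\wedge S$. Then $y(0)\ge S^2\rho_0(|x|\ge2S)$, while $y(t)\le S^2\rho_t(|x|>S)\le CS^{2-q/2}\E(t)^{1/2}$ by Lemma~\ref{lem:tail}.
\end{proof}

\section{A localized virial inequality}\label{sec:virial}
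In this section $\mu$ is supported in $B_R$, and $\rho$ is either an admissible density or an empirical measure. We separate the mass far from the target by setting
\begin{gather*}
 \nu=\one_{|x|>2R}\,\rho,\qquad m=\nu(\R^d),\qquad \sigma^{\rm in}=\rho-\mu-(\nu-m\delta_0),\\
 \fin=K*\sigma^{\rm in},\qquad \fout(x)=\int\bigl(|x|^q-|x-y|^q\bigr)\,d\nu(y).
\end{gather*}
Then $f=\fin+\fout$. We use the kernels
\[
 k(x,y)=|x|^q+|y|^q-|x-y|^q,\qquad G(x,y)=|x|^q+q^{-1}x\cdot\nabla K(x-y).
\]
They satisfy $G(x,y)+G(y,x)=k(x,y)$, also on the diagonal. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:kG}
 |k|+\Bigl|\log\frac{|x|}{|y|}\Bigr|\bigl(|k|+|G|\bigr)\le C\Gamma .
\end{equation}

\begin{lemma}\label{lem:near}
We have $[\nu]+R^{q/2}m+\|\sigma^{\rm in}\|\le C_{d,q}\E^{1/2}$. For $|x|\ge4R$ and $j=0,1,2$,
\[
 |\nabla^j\fin(x)|\le C_{d,q,R}\,\E^{1/2}|x|^{q-1-j}.
\]
\end{lemma}

\begin{proof}
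Lemma~\ref{lem:tail} bounds $[\nu]$ and $m$. With \eqref{eq:kG}, it also gives $\|\nu-m\delta_0\|^2=\frac12\iint k\,d\nu\,d\nu\le C\E$, which bounds $\|\sigma^{\rm in}\|$. Let $\chi$ be smooth, supported in $B_{3R}$, and equal to one on $B_{2R}$. Since $\sigma^{\rm in}$ has zero mass and is supported in $B_{2R}$,
\[
 \nabla^j\fin(x)=\int\chi(y)\bigl(\nabla^jK(x-y)-\nabla^jK(x)\bigr)\,d\sigma^{\rm in}(y).
\]
The integrand and all its $y$-derivatives are $O(|x|^{q-1-j})$, and hence so is its $\dot H^{(d+q)/2}$ norm. Now apply \eqref{eq:fourier}.
\end{proof}

Call $\psi:\R^d\to[0,1]$ an \emph{$\varepsilon$-cutoff} if it vanishes on $B_{4R}$ and $|\psi(x)-\psi(y)|\le\varepsilon|\log(|x|/|y|)|$ for $x,y\ne0$. Define
\[
 V(\psi)=\int\psi(x)\,x\cdot\nabla f(x)\,d\rho(x),\qquad \bar f=\int f\,d\mu .
\]

\begin{lemma}\label{lem:virial}
Every $\varepsilon$-cutoff $\psi$ satisfies the following, with $C=C(d,q)$.
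\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bigl|V(\psi)-\frac q2\int\psi\,(f-\bar f)\,d\rho\bigr|\le C\varepsilon\E$.
\item $V(\psi^2)\ge-C\varepsilon^2\E$.
\item If $\psi$ vanishes on $B_S$, then $|V(\psi)|\le C(1+\varepsilon)(\E H_S)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements are invariant under dilation, so take $R=1$. We have $x\cdot\nabla\fout(x)=q\int G(x,y)\,d\nu(y)$. The kernel $G$ is integrable against $\nu\otimes\nu$: for $q\ge1$ this follows from $\M_q(\rho)<\infty$, and for $q<1$ from $\M_1(\rho)<\infty$ and $\rho\in L^p$. For an empirical measure the integral is a finite sum. Symmetrizing gives
\begin{equation}\label{eq:V}
 V(\psi)=\frac q2\iint\psi(x)k\,d\nu\,d\nu+\frac q2\iint(\psi(x)-\psi(y))G\,d\nu\,d\nu+\int\psi\,x\cdot\nabla\fin\,d\nu .
\end{equation}
Fix $a\in((q-1)_+,q/2)$. Since $\psi(x)\le\varepsilon\log|x|$ for $|x|\ge4$,
\begin{equation}\label{eq:psi-small}
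 \psi(x)|x|^{(q-1)_+}\le C\varepsilon|x|^a .
\end{equation}

(a) The last two terms in \eqref{eq:V} are $O(\varepsilon\E)$ by \eqref{eq:kG}, \eqref{eq:psi-small}, and Lemmas~\ref{lem:tail} and~\ref{lem:near}. In the first term,
\[
 \int k(x,y)\,d\nu(y)=\fout(x)-\fout(0)=\bigl(f(x)-\bar f\bigr)-\bigl(f(0)-\bar f\bigr)-\bigl(\fin(x)-\fin(0)\bigr).
\]
By \eqref{eq:holder}, $|f(0)-\bar f|\le2\E^{1/2}$. For $|x|\ge4$, we have $|\fin(x)-\fin(0)|\le C\E^{1/2}|x|^{(q-1)_+}$; to see this, use \eqref{eq:holder} between $0$ and $4x/|x|$, and Lemma~\ref{lem:near} at $4x/|x|$ and $x$. By \eqref{eq:psi-small}, these two differences contribute $O(\varepsilon\E)$.

(b) Apply \eqref{eq:V} to $\psi^2$. In the first term write $\psi(x)^2=\psi(x)\psi(y)+\psi(x)(\psi(x)-\psi(y))$, and in the second factor $\psi(x)^2-\psi(y)^2$. Lemma~\ref{lem:tail}(c) gives
\[
 \iint\psi(x)\psi(y)k\,d\nu\,d\nu=2\Bigl\|\psi\nu-\Bigl(\int\psi\,d\nu\Bigr)\delta_0\Bigr\|^2\ge c[\psi\nu]^2 .
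\]
Every other term is estimated as in (a), with one factor of $\psi$ left over, and is at most $C\varepsilon\E^{1/2}[\psi\nu]$ in absolute value. Young's inequality proves (b).

(c) Each integrand in \eqref{eq:V} vanishes unless one of its variables lies outside $B_S$. Apply \eqref{eq:kG} and Lemmas~\ref{lem:tail} and~\ref{lem:near}, using $[\one_{|x|>S}\,\nu]\le H_S^{1/2}$.
\end{proof}

Let $\chi_S(x)=1-\min\{1,\log_2^+(|x|/S)\}$, so that $\one_{B_S}\le\chi_S\le\one_{B_{2S}}$.

\begin{proposition}\label{prop:static}
There are $L,C\ge1$, depending only on $d$ and $q$, such that for every $S>0$,
\begin{equation}\label{eq:static}
 \E\le C\Bigl(\int_{B_{2S}}|x\cdot\nabla f|\,d\rho+H_S+\iint_{B_{LR}\times B_R}[f(x)-f(y)]_+\,d\rho(x)\,d\mu(y)\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi=\min\{1,\varepsilon\log^+(|x|/4R)\}$, which equals one outside $B_{LR}$ for $L=4e^{1/\varepsilon}$. Since $2\E=\int(f-\bar f)\,d\rho$, Lemma~\ref{lem:virial}(a) gives
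\[
 q\E\le V(\psi\chi_S)+V(\psi(1-\chi_S))+C\varepsilon\E+\frac q2\iint(1-\psi(x))(f(x)-f(y))\,d\rho(x)\,d\mu(y).
\]
Fix $\varepsilon\le1$ with $C\varepsilon\le q/2$. The function $\psi(1-\chi_S)$ is a $3$-cutoff vanishing on $B_S$, so the second term is at most $C(\E H_S)^{1/2}$. Young's inequality finishes the proof.
\end{proof}

The first integral in \eqref{eq:static} is at most $2(Q_S\D)^{1/2}$. For a density $\rho$, the last is at most $\|\mu\|_{L^2}(\D/\omega(LR))^{1/2}$. Under the hypotheses of Theorem~\ref{thm:loj}, therefore,
\begin{equation}\label{eq:static2}
 \E\le C\bigl((1+Q_S)^{1/2}\D^{1/2}+H_S\bigr)\qquad\text{for every }S>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:loj}]
By \eqref{eq:H} and \eqref{eq:static2}, $\E\le C_1(S^{1-r/2}\D^{1/2}+S^{q-2r})$ for $S\ge1$. Minkowski's inequality gives
\begin{equation}\label{eq:E0}
 \E^{1/2}\le\M_{q/2}(\rho)+\M_{q/2}(\mu)\le C_M,
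\end{equation}
so after enlarging $C_1$ we may assume $0<\E\le C_1$. Choose $S^{2r-q}=2C_1/\E$. Then $\D\ge c\,\E^{2+(2-r)/(2r-q)}$, and this exponent equals $1+1/\gamma_r$.
\end{proof}

\section{Convergence for general targets}\label{sec:general}
The constant in \eqref{eq:static} does not depend on $R$, so a general target can be treated by truncation.

\begin{lemma}\label{lem:truncation}
Given $E_0>0$, there are $C,\beta>0$ with the following property. Let $R,S>0$, let $F\subset B_R$ be a Borel set with $\eta:=\mu(F^c)\le1/2$, and let $\rho$ be admissible with $\E\le E_0$. Then
\[
 \E\le C\Bigl((Q_S\D)^{1/2}+H_S+\iint_{B_{LR}\times F}\zeta\,d\rho\,d\mu+\eta^\beta\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\mu_F=\one_F\mu/(1-\eta)$. Then $\mu-\mu_F=u\mu$, where $|u|\le1$, $\int u\,d\mu=0$, and $\int|u|\,d\mu=2\eta$. We claim that $\tilde f=K*(u\mu)$ satisfies
\begin{equation}\label{eq:trunc}
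 |\tilde f(x)|+|x\cdot\nabla\tilde f(x)|\le C\eta^\beta\langle x\rangle^{(q-1)_+}.
\end{equation}
Indeed,
\[
 \tilde f(x)=\int(|x|^q-|x-y|^q)\,u\,d\mu(y),\qquad
 x\cdot\nabla\tilde f(x)=q\tilde f(x)+\int y\cdot\nabla K(x-y)\,u\,d\mu(y).
\]
The first kernel is bounded by $C(|y|^q+|y|\langle x\rangle^{(q-1)_+})$, and so is the second if $q\ge1$. H\"older's inequality gives $\int|y|^a|u|\,d\mu\le C\eta^{1-a/2}$ for $a\in\{1,q\}$. If $q<1$, it also gives
\[
 \int|y||x-y|^{q-1}|u|\,d\mu\le\M_2(\mu)^{1/2}\Bigl(\int|x-y|^{q-2}\,d\mu(y)\Bigr)^{\frac{1-q}{2-q}}(2\eta)^{\frac q{4-2q}} .
\]
The middle factor is bounded uniformly in $x$ by the condition on $p$. This proves \eqref{eq:trunc}.

It follows that $\|\mu-\mu_F\|^2=\frac12\int\tilde fu\,d\mu\le C\eta^\beta$. Lemma~\ref{lem:tail}, applied to $\rho-\delta_0$, bounds $\int\langle x\rangle^{(q-1)_+}\,d\rho$ in terms of $E_0$ and $\mu$. Now apply Proposition~\ref{prop:static} with target $\mu_F$, for which the first variation is $f+\tilde f$. By \eqref{eq:trunc}, the terms containing $\tilde f$ contribute at most $C\eta^\beta$.
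\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $s\in(2/(4-q),1)$. For $T\ge1$ take $S=T^s$. We have $\ell(T)^2\le T\E(0)$, and $Q_{S'}(0)\le\M_1(\rho_0)S'$ for all $S'>0$. Hence \eqref{eq:Q3} and \eqref{eq:H} give $a>0$ such that, on $[0,T]$,
\[
 Q_S(t)^{1/2}\le C\bigl(T^{1/2-a}+\ell(t)\bigr),\qquad H_S(t)\le C\bigl(S^{q-2}+T^2S^{q-4}\bigr)\le CT^{-a}.
\]
By Lemma~\ref{lem:truncation}, for $0\le t\le T$,
\begin{equation}\label{eq:general}
 \E(t)\le C\Bigl(\bigl(T^{1/2-a}+\ell(t)\bigr)\D(t)^{1/2}+T^{-a}+\iint_{B_{LR}\times F}\zeta\,d\rho_t\,d\mu+\eta^\beta\Bigr).
\end{equation}

\emph{Step 1: Convergence.} Take $F=B_R$ with $R$ large, and fix $\varepsilon>0$. Suppose that $x,y\in B_{LR}$ and $\zeta(x,y)\ge\varepsilon$. By \eqref{eq:holder}, $\zeta(x,\cdot)\ge\varepsilon/2$ on a ball about $y$ whose radius is independent of $x$, $y$, and $t$. The $\kappa$-measure of a ball of that radius is a positive continuous function of its center, so it is bounded below on $B_{2LR}$. Consequently, for all $x,y\in B_{LR}$,
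\[
 \zeta(x,y)\le\varepsilon+C_{\varepsilon,R}\,\lambda(x)\int\zeta(x,x+z)^2\kappa(z)\,dz .
\]
The double integral in \eqref{eq:general} is thus at most $\varepsilon+C_{\varepsilon,R}\D(t)$.

Choose $t\le T$ with $\D(t)\le\E(0)/T$. For each fixed $t_0$ we have $\ell(T)\le\ell(t_0)+(T\int_{t_0}^\infty\D)^{1/2}$, so $\ell(T)=o(T^{1/2})$. Since $\E(T)\le\E(t)$, we obtain $\lim_{T\to\infty}\E(T)\le C(\varepsilon+\mu(|x|>R)^\beta)$. Let $\varepsilon\to0$ and $R\to\infty$.

\emph{Step 2: The modulus.} Put $\Omega=\min\{T\omega(LR),\,1/\mu(|x|>R)\}$, so that $\Omega\le T$. It suffices to show $\E(T)\le C\Omega^{-\theta}$ for large $\Omega$. Take $F=B_R\cap\{\mu\le\Omega^{1/2}\}$. Then $\eta\le\Omega^{-1}+C\Omega^{-((p\wedge2)-1)/2}$, and
\[
 \iint_{B_{LR}\times F}\zeta\,d\rho_t\,d\mu\le\Bigl(\frac{\Omega^{1/2}\D}{\omega(LR)}\Bigr)^{1/2}\le T^{1/2}\Omega^{-1/4}\D^{1/2}.
\]
After decreasing $a$, inequality \eqref{eq:general} becomes
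\[
 \E\le C_1uu'+C_1\Omega^{-a}\quad\text{on }[0,T],\qquad u(t):=T^{1/2}\Omega^{-a}+\ell(t).
\]
If $\E(T)\le2C_1\Omega^{-a}$, we are done. Otherwise $\E\le2C_1uu'$ on $[0,T]$, and integrating gives $u(T)^2\ge T\Omega^{-a}$. Also $-\E'/\E=(u')^2/\E\ge u'/(2C_1u)$. Therefore
\[
 \E(T)\le\E(0)\bigl(u(0)/u(T)\bigr)^{1/(2C_1)}\le\E(0)\,\Omega^{-a/(4C_1)}.\qedhere
\]
\end{proof}

\section{Uniform moment bounds and the sharp rate}\label{sec:sharp}
Assumption~\ref{ass:sharp} holds throughout this section. The estimate \eqref{eq:Q4} ignores the direction in which mass moves, and this loses the sharp exponent. We recover it from the sign in Lemma~\ref{lem:virial}(b). For this we must show that, far from the target, jumps do not drive a significant amount of mass outward.

Fix $R\ge1$ such that $\mu$ is supported in $B_R$ and $\lambda=\lambda_\infty$ outside $B_R$. Constants may depend on $d,q,\mu,\kappa,\lambda$. In Section~\ref{sub:far}, $\rho$ may also be an $N$-point empirical measure. In that case $J$ and $\D$ are formed with $\zeta^N$ in place of $\zeta$, and we allow $S=\infty$, with $\chi_\infty=1$, $Q_\infty=\M_2$, and $H_\infty=0$.

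\subsection{Jumps in the far field}\label{sub:far}
With $\nu$ and $m$ as in Section~\ref{sec:virial}, define
\[
 U(x)=\int\langle x-y\rangle^{q-2}\,d\nu(y),\qquad g=(\one_{|\cdot|\ge1}\nabla K)*(\nu-m\delta_0).
\]
The function $U\le1$ measures how concentrated the distant mass is around $x$.

\begin{lemma}\label{lem:expansion}
For $|x|\ge8R$ and $z\in\R^d$,
\begin{align}
 |\fin(x+z)-\fin(x)|&\le C\langle z\rangle^2\E^{1/2}|x|^{q-2},\label{eq:exp-in}\\
 |f(x+z)-f(x)-z\cdot g(x)|&\le C\langle z\rangle^2\bigl(U(x)+\E^{1/2}|x|^{q-2}\bigr).\label{eq:exp}
\end{align}
If $d\ge2$ and $\rho$ is a density, then for almost every such $x$,
\begin{equation}\label{eq:super}
 \Delta f(x)\le C\E^{1/2}|x|^{q-2},\qquad
 f(x)-\kappa*f(x)\ge cU(x)-C\E^{1/2}|x|^{q-2}.
\end{equation}
\end{lemma}

\begin{proof}
For $|z|\le|x|/2$, \eqref{eq:exp-in} follows from Lemma~\ref{lem:near} with $j=1$. Otherwise it follows from \eqref{eq:holder}, since then $|z|^{q/2}\le|z|^q\le C|z|^2|x|^{q-2}$. Adding the integral of \eqref{eq:taylor} against $\nu+m\delta_0$, and using $m\le C\E^{1/2}$, gives \eqref{eq:exp}.

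For $d\ge2$, we have $\Delta|x|^q=q(d+q-2)|x|^{q-2}$ in distributions. Hence $\Delta\fout\le Cm|x|^{q-2}$, and Lemma~\ref{lem:near} gives the first bound in \eqref{eq:super}. The same formula shows that the mean of $|\cdot|^q$ over the sphere of radius $s$ about $w$ exceeds $|w|^q$ by at least $cs^2(|w|+s)^{q-2}$. Since $\kappa$ is radial, the function $n(w)=\int(|w+z|^q-|w|^q)\kappa(z)\,dz$ is at least $c\langle w\rangle^{q-2}$. By \eqref{eq:taylor}, it is at most $C\langle w\rangle^{q-2}$. The second bound now follows from $\fout-\kappa*\fout=n*\nu-mn$ and \eqref{eq:exp-in}.
\end{proof}

For $16R\le X\le S$, define the radial functions
\[
 \phi(x)=\min\Bigl\{1,\frac{\log^+(|x|/X)}{\log X}\Bigr\},\qquad
 \psi=\phi^2\chi_S,\qquad
 \Phi(x)=\int_0^{|x|}\psi(se_1)\,s\,ds .
\]
Then $\nabla\Phi=\psi x$ and $|D^2\Phi|\le C$. Since $\psi=1$ for $X^2\le|x|\le S$, we have $(|x|\wedge S)^2\le2\Phi+(|x|\wedge X^2)^2$. Together with $m\le C\E^{1/2}$, this gives
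\begin{equation}\label{eq:PhiQ}
 \int\Phi\,d\rho\le2Q_S,\qquad Q_S\le2\int\Phi\,d\rho+C+CX^4\E^{1/2}.
\end{equation}
Errors that gain a power of $X$ are collected in
\[
 \Rem=X^{-\delta}\bigl(\E+(1+Q_S)^{1/2}\D^{1/2}\bigr),
\]
where $\delta=\delta(q)\in(0,1]$ is sufficiently small. Two kinds of error recur:
\begin{gather}
 \E^{1/2}\int_{|x|>X/2}\bigl(1+|x|^{q-1}\bigr)\,d\rho\le C\Rem,\label{eq:err1}\\
 \iint_{|x|+|z|>X/2}\langle z\rangle^2\lambda(x)\zeta(x,x+z)\kappa(z)\,dz\,d\rho(x)\le C\Rem.\label{eq:err2}
\end{gather}
The first follows from Lemmas~\ref{lem:tail} and~\ref{lem:near}. For the second, bound the indicator of the region by $2((|x|\wedge S)+|z|)/X$, and use Cauchy--Schwarz and $\kappa\in\PP_6$.

\begin{lemma}\label{lem:generator}
With $C$ independent of $X$, $S$, and $\rho$,
\[
 -V(\psi)+\int\Phi\,dJ(\rho)\le C\Bigl(\frac{\E}{\log^2X}+(\E H_S)^{1/2}+\Rem+\one_{q<1}\int\psi|x|U\,d\rho\Bigr).
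\]
\end{lemma}

\begin{proof}
Write $\psi=\phi^2-\phi^2(1-\chi_S)$. Parts (b) and (c) of Lemma~\ref{lem:virial} give
\begin{equation}\label{eq:Vsign}
 -V(\psi)\le C\E/\log^2X+C(\E H_S)^{1/2}.
\end{equation}
Let $b(x)=\int z\,\zeta(x,x+z)\kappa(z)\,dz$. Since $\Phi$ vanishes on $B_X$, Taylor's formula and \eqref{eq:err2} yield
\[
 \int\Phi\,dJ(\rho)\le\lambda_\infty\int\psi\,x\cdot b\,d\rho+C\Rem .
\]

Suppose first that $q=1$. For $|x|\ge X$, put $e=x/|x|$ and $z'=z-2(z\cdot e)e$. Since $|z'|=|z|$ and $\kappa$ is radial,
\[
 e\cdot b(x)\le\int_{z\cdot e>0}|z|\,[f(x+z')-f(x+z)]_+\,\kappa(z)\,dz .
\]
We have $|x+z|\ge|x|+z\cdot e$ and $|x+z'|\le|x|-z\cdot e+|z|^2/(2|x|)$. For $z\cdot e>0$, it follows that
\[
 \fout(x+z')-\fout(x+z)\le m\bigl(|x+z'|-|x+z|+2z\cdot e\bigr)\le\frac{m|z|^2}{2|x|}.
\]
With \eqref{eq:exp-in}, this gives $x\cdot b(x)\le C\E^{1/2}$. Now \eqref{eq:err1} proves the lemma for $q=1$.

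Suppose next that $q\ne1$. Radial symmetry gives $\int z[-z\cdot g]_+\kappa(z)\,dz=-\alpha g$ with $\alpha=\M_2(\kappa)/(2d)$. By \eqref{eq:exp}, for $\rho$-almost every $x$ with $|x|\ge X$,
\[
 |b(x)+\alpha g(x)|\le C\bigl(U(x)+\E^{1/2}|x|^{q-2}\bigr).
\]
This also covers the correction $|z|^q/N$ in $\zeta^N$, because $U\ge1/N$ at each atom of $\nu$. Next, by symmetrization,
\[
 \int\psi\,x\cdot g\,d\rho=V(\psi)-\int\psi\,x\cdot\nabla\fin\,d\rho-\frac12\iint_{|x-y|<1}(\nabla\Phi(x)-\nabla\Phi(y))\cdot\nabla K(x-y)\,d\nu\,d\nu .
\]
The last integrand is bounded and vanishes unless $|x|>X/2$. By Lemma~\ref{lem:near} and \eqref{eq:err1}, the last two terms are $O(\Rem)$. Hence
\[
 \int\psi\,x\cdot b\,d\rho\le-\alpha V(\psi)+C\int\psi|x|U\,d\rho+C\Rem .
\]
With \eqref{eq:Vsign}, this proves the lemma for $q<1$. For $q>1$, note that
\[
 |x|U(x)\le|x|\,\nu(|y|>|x|/2)+Cm|x|^{q-1}\le C\E^{1/2}\bigl(|x|^{1-q/2}+|x|^{q-1}\bigr).
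\]
Both exponents are smaller than $q/2$, so Lemma~\ref{lem:tail}(a) gives $\int\psi|x|U\,d\rho\le C\Rem$.
\end{proof}

\subsection{An entropy estimate for \texorpdfstring{$q<1$}{q<1}}
When $q<1$, the attraction of the target decays with distance, and the jump drift that a concentrated cluster exerts on itself is no longer of lower order. Such clusters disperse, however, and an entropy estimate bounds their total effect over time. For the rest of this section, constants may also depend on an upper bound for $\E(0)$.

\begin{lemma}\label{lem:entropy}
Let $q<1$, $16R\le X\le T$, and $X\le S<\infty$. Every solution satisfies
\[
 \int_0^T\!\!\int\psi|x|U\,d\rho_t\,dt\le C\log T\Bigl(\int_0^T\Rem\,dt+X^{-1}\sup_{[0,T]}(1+Q_S)\Bigr).
\]
\end{lemma}

\begin{proof}
Here $d\ge2$. Choose a weight $w$ with $0\le w\le|x|$ and $\operatorname{Lip}w\le C$, such that $w=|x|$ for $X\le|x|\le2S$ and $w=0$ unless $X/2<|x|<4S$. Then $\psi|x|\le w\le4(|x|\wedge S)$. Put
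\[
 Y=TX,\qquad\vartheta=Y^{-d-2},\qquad\Lambda=\log(1/\vartheta)\le C\log T .
\]

\emph{Step 1: A truncated entropy.} Let $\bar s=\min\{1,\max\{s,\vartheta\}\}$, and define a convex function $h$ by $h(0)=0$ and $h'(s)=\log\bar s$. Then $|h'|\le\Lambda$ and $P(s):=sh'(s)-h(s)=\bar s-\vartheta\in[0,s]$. For $s,u\ge0$,
\begin{equation}\label{eq:bregman}
 s\bigl(h'(u)-h'(s)\bigr)\le P(u)-P(s)-\frac s3\,\one_{s\ge1}\one_{u\le1/4}.
\end{equation}
Indeed, $P(u)-P(s)-s(h'(u)-h'(s))=\int_u^s(h'(v)-h'(u))\,dv\ge0$. If $s\ge1$ and $u\le1/4$, this integral is at least $(s-\frac12)\log2\ge s/3$.

We use the renormalization property of DiPerna and Lions \cite{DL} in the following form. Suppose that $\partial_t\rho+\nabla\cdot(\rho v)=J$, with $v\in L^\infty_tW^{1,\infty}_x$ and $\rho,J\in L^\infty_tL^1_x$, and that $h\in C^1$ has a bounded derivative. Then, in distributions,
\[
 \partial_th(\rho)+\nabla\cdot(h(\rho)v)=-P(\rho)\nabla\cdot v+h'(\rho)J .
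\]
These hypotheses hold for $v=-\nabla f$. Hence $I(t)=\int w\,h(\rho_t)\,dx$ is absolutely continuous, and
\begin{equation}\label{eq:I}
\begin{aligned}
 I'={}&-\int h(\rho)\nabla w\cdot\nabla f\,dx+\int wP(\rho)\Delta f\,dx\\
 &+\iint j(x,y)\bigl[w(y)h'(\rho(y))-w(x)h'(\rho(x))\bigr]\,dx\,dy,
\end{aligned}
\end{equation}
where $j(x,y)=\rho(x)\lambda(x)\zeta(x,y)\kappa(y-x)$. The first term is at most $C\Lambda\rho(|x|>X/2)^{1/2}\D^{1/2}\le C\Lambda X^{-1}(Q_S\D)^{1/2}$. The second is at most $C\Rem$ by \eqref{eq:super} and \eqref{eq:err1}.

\emph{Step 2: The jump term.} In the last term of \eqref{eq:I}, replace both weights by $W(x,y)=w(x)\wedge w(y)$. By \eqref{eq:err2}, this costs at most $\Lambda\iint j\,|w(x)-w(y)|\le C\Lambda\Rem$. Where $W>0$, we have $\lambda(x)=\lambda(y)=\lambda_\infty$. Apply \eqref{eq:bregman} with $s=\rho(x)$ and $u=\rho(y)$. Since $W\kappa(y-x)$ is symmetric and $\zeta(x,y)-\zeta(y,x)=f(x)-f(y)$,
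\[
 \iint W\zeta\,\kappa(y-x)\bigl[P(\rho(y))-P(\rho(x))\bigr]=-\iint WP(\rho(x))\bigl(f(x)-f(y)\bigr)\kappa(y-x).
\]

We next remove the restriction $\rho(y)\le1/4$ from the last term of \eqref{eq:bregman}. The set $F=\{y:|y|>X/2,\ \rho(y)>1/4\}$ has Lebesgue measure at most $4\rho(|y|>X/2)\le CX^{-q/2}$. By Cauchy--Schwarz, the cost is at most
\[
 \iint Wj\,\one_F(y)\le C\bigl(\|\kappa\|_{L^\infty}|F|\,Q_S\D\bigr)^{1/2}\le C\Rem .
\]
Using $\zeta(x,y)\ge f(x)-f(y)$, we conclude that the jump term is at most
\[
 -\lambda_\infty\iint W\widetilde P(\rho(x))\bigl(f(x)-f(y)\bigr)\kappa(y-x)\,dx\,dy+C\Lambda\Rem,
\]
where $\widetilde P(s)=P(s)+\frac s3\one_{s\ge1}$ satisfies $\frac13(s-\vartheta)_+\le\widetilde P(s)\le2s$.

Finally, $0\le w(x)-W\le C|x-y|\one_{|x|>X/2}$. By \eqref{eq:holder} and \eqref{eq:err1}, replacing $W$ by $w(x)$ costs at most $C\Rem$. The $y$-integral is then $f-\kappa*f$, so \eqref{eq:super} and \eqref{eq:err1} give
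\begin{equation}\label{eq:Ifinal}
 I'\le-c\int w\,(\rho-\vartheta)_+\,U\,dx+C\Lambda\Rem .
\end{equation}

\emph{Step 3: Integration.} We have $|I|\le\Lambda\int w\,d\rho\le C\Lambda Q_S/X$. Splitting at $|x|=Y$ and using $U\le1$, we also have
\[
 \int w\,(\rho\wedge\vartheta)\,U\,dx\le C\vartheta Y^{d+1}+\frac{CQ_S}{Y}=\frac{C(1+Q_S)}{TX}.
\]
Integrating this inequality and \eqref{eq:Ifinal} over $[0,T]$ proves the lemma.
\end{proof}

The left side in Lemma~\ref{lem:generator} is the time derivative of $\int\Phi\,d\rho_t$. Integrate it, and use Lemma~\ref{lem:entropy}, \eqref{eq:PhiQ}, and \eqref{eq:Q4}. For every $q$, and for $16R\le X\le T$, $X\le S<\infty$, and $t\le T$, we obtain
\begin{equation}\label{eq:master}
\begin{aligned}
 Q_S(t)\le C\Bigl[&1+Q_S(0)+X^4\E(t)^{1/2}+\frac1{\log^2X}\int_0^T\E+\int_0^T(\E H_S)^{1/2}\\
 &+X^{-\delta}\log T\Bigl(1+Q_S(0)+\ell(T)^2+\int_0^T\E\Bigr)\Bigr].
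\end{aligned}
\end{equation}

\subsection{The optimal rate}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\gamma=\gamma_r$ and $\varsigma=r+2-q$. Then
\[
 \gamma\varsigma=2r-q,\qquad(1-\gamma)\varsigma=2-r,\qquad(2-\gamma)\varsigma=4-q .
\]
In Steps 1--3, assume $\T_r(\rho_0)\le M$. By \eqref{eq:E0}, $\E(0)\le C$.

\emph{Step 1: Consequences of a trial bound.} Suppose that $A\ge1$ and $\E(t)\le A(1+t)^{-\gamma}$ on $[0,T]$, where $T\ge T_0$ and $T_0$ is large and independent of $A$. Take $X=T^{\gamma/8}$. If $r<2$, take $S=A^{1/2}T^{1/\varsigma}$, which is at least $X$. If $r=2$, take any sufficiently large $S$. We claim that
\begin{equation}\label{eq:trialH}
 Q_S(0)\le CA^{1/2}T^{1-\gamma},\qquad\sup_{[0,T]}H_S\le CA^{q/2}T^{-\gamma}.
\end{equation}
The first bound follows from $Q_S(0)\le MS^{2-r}$ and $r\ge1$. For the second, \eqref{eq:Q4} and \eqref{eq:H} give $H_S\le C(S^{q-2r}+\ell(T)^4S^{q-4})$. This suffices when $r=2$. When $r<2$, \eqref{eq:length} bounds it by $C(T^{-\gamma}+A^2T^{2-2\gamma}A^{q/2-2}T^{\gamma-2})$, as claimed.

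We also have $\int_0^T\E\le CAT^{1-\gamma}\log T$ and $\ell(T)^2\le CAT^{1-\gamma}\log^2T$. For $t\in[T/2,T]$, moreover, $X^4\E(t)^{1/2}\le CA^{1/2}$. Substituting in \eqref{eq:master} gives
\begin{equation}\label{eq:trialQ}
 1+Q_S(t)\le CT^{1-\gamma}\Bigl(A^{(2+q)/4}+\frac A{\log T}\Bigr),\qquad T/2\le t\le T .
\end{equation}

\emph{Step 2: Decay.} Fix $T^*>0$. Let $A$ be the maximum of $(1+t)^\gamma\E(t)$ on $[0,T^*]$, attained at $t=T$. If $A\le1$ or $T\le T_0$, then $A$ is bounded independently of $T^*$. Otherwise Step 1 applies. Since $\E'=-\D$, some $t\in[T/2,T]$ satisfies $\D(t)\le CAT^{-1-\gamma}$. Apply \eqref{eq:static2} at that time, and use \eqref{eq:trialH}, \eqref{eq:trialQ}, and $\E(T)\le\E(t)$. This yields
\begin{equation}\label{eq:close}
 A\le C\Bigl(A^{(6+q)/8}+\frac A{\sqrt{\log T}}+A^{q/2}\Bigr).
\end{equation}
For $T_0$ large the middle term is absorbed. The other two exponents are below one because $q<2$. Thus $A$ is bounded independently of $T^*$, which is the decay estimate in (i).

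\emph{Step 3: Moments.} If $r=2$, let $S\to\infty$ in \eqref{eq:trialQ}, with the constant $A$ just found. This bounds $\M_2(\rho_t)$ for $t\ge T_0$, and \eqref{eq:Q4} covers earlier times.

Let $r<2$ and $S\ge1$. If $S^\varsigma\ge1+t$, then \eqref{eq:Q4} and \eqref{eq:length} give $Q_S(t)\le C(S^{2-r}+(1+t)^{1-\gamma})\le CS^{2-r}$. If $S^\varsigma<1+t$, then $\E(t)^{1/2}\le CS^{q/2-r}$, and Lemma~\ref{lem:tail} gives
\[
 Q_S(t)=2\int_0^Ss\,\rho_t(|x|>s)\,ds\le C+CS^{2-q/2}\E(t)^{1/2}\le CS^{2-r}.
\]
Hence $\T_r(\rho_t)\le C$, and Theorem~\ref{thm:loj} completes the proof of (i).

\emph{Step 4: Optimality.} One implication in (ii) follows from (i). Conversely, suppose that $\E(t)=O(t^{-\gamma})$ with $r<2$. Take $t=S^\varsigma$ in \eqref{eq:backward} and use \eqref{eq:length}. Both terms on the right are $O(S^{-r})$, which proves (ii).

For (iii), let $S\ge2R$ and $\varepsilon=S^{-r}$, and set
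\[
 \rho_0=(1-\varepsilon)\mu+\varepsilon\,\mu(\cdot-3Se_1).
\]
Then $\M_r(\rho_0)\le R^r+4^r$ and $\rho_0(|x|\ge2S)=\varepsilon$. Since $|\widehat\mu|\le1$, \eqref{eq:fourier} gives $\E(0)\le\varepsilon^2(3S)^q$. At time $T=c_0S^\varsigma$ we therefore have $S^{-2}\ell(T)^2\le S^{-2}T\E(0)\le9c_0\varepsilon$. For a small fixed $c_0$, \eqref{eq:backward} forces $\E(T)\ge c\varepsilon^2S^q=c'T^{-\gamma}$. Every sufficiently large $T$ arises in this way.
\end{proof}

Parts (i) and (iii) also show that, in the setting of Theorem~\ref{thm:sharp}, the exponent in Theorem~\ref{thm:loj} is optimal. The solutions in (iii) stay in one sublevel set of $\T_r$, so a smaller exponent would give them a faster uniform decay.

\section{Long-time particle approximation}\label{sec:particle}
We use the following facts from \cite[Theorem~1.5 and Section~4.1]{DLRR}. Under the hypotheses of Theorem~\ref{thm:particle}, the process is global and collision-free. On each bounded interval $[0,T]$, it has finitely many jumps almost surely and satisfies $\mathbb E\sup_{[0,T]}\M_2(\rho_t^N)<\infty$. Between jumps, $\E(\rho^N_t)$ decreases at rate $\int|\nabla f|^2\,d\rho_t^N$. A jump from $x$ to $y$ lowers it by $\zeta^N(x,y)/N$.

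\begin{proof}[Proof of Theorem~\ref{thm:particle}]
Form $J$ and $\D$ with $\zeta^N$, and put
\[
 \bar\E(t)=\mathbb E\,\E(\rho^N_t),\qquad\bar\D(t)=\mathbb E\,\D(\rho^N_t),\qquad\bar Q(t)=\mathbb E\,\M_2(\rho^N_t),\qquad\bar\ell(t)=\int_0^t\bar\D^{1/2}.
\]
The first inequality in \eqref{eq:E0} gives $\bar\E(0)\le C$. The compensation formula gives $\bar\E(s)-\bar\E(t)=\int_s^t\bar\D$. Let $\varphi$ be either $|x|^2$ or the function $\Phi$ with $S=\infty$. Then, for almost every $t$,
\[
 \frac d{dt}\,\mathbb E\int\varphi\,d\rho^N_t=\mathbb E\Bigl[-\int\nabla\varphi\cdot\nabla f\,d\rho^N_t+\int\varphi\,dJ(\rho^N_t)\Bigr].
\]
Compensation is justified because the corresponding integrals of absolute values are at most $C(1+\M_2)^{1/2}\D^{1/2}$, whose expectation is locally integrable in time.

For $\varphi=|x|^2$, Cauchy--Schwarz gives \eqref{eq:Q4} for the averaged quantities. For $\varphi=\Phi$, take expectations in Lemma~\ref{lem:generator} and \eqref{eq:PhiQ}, and use Cauchy--Schwarz again. The term containing $U$ is absent because $q\ge1$. This proves \eqref{eq:master} for the averaged quantities, with $S=\infty$ and $H_S=0$.

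On $B_{LR}\times B_R$ we have $[f(x)-f(y)]_+\le\zeta^N(x,y)+C/N$. Proposition~\ref{prop:static}, with $S\to\infty$, therefore gives
\[
 \bar\E\le C\bigl((1+\bar Q)^{1/2}\bar\D^{1/2}+N^{-1}\bigr).
\]
Steps 1 and 2 of the proof of Theorem~\ref{thm:sharp} use only these relations. Apply them with $r=2$ and $T^*=N$. The only change is an additional term $CT/N\le C$ in \eqref{eq:close}. Hence $\bar\E(t)\le C/(1+t)$ for $t\le N$. Since the energy is nonincreasing along every path, the theorem follows.
\end{proof}

\section{Conclusions and further questions}\label{sec:conclusion}
Under Assumption~\ref{ass:sharp}, the tail of the source determines the algebraic rate of convergence, up to and including the rate $1/t$. For $r>2$, the proof of Theorem~\ref{thm:sharp}(iii) still gives the lower bound $T^{-(2r-q)/(r+2-q)}$, but our upper bound remains $1/t$. An improvement would require a better estimate near the target than \eqref{eq:static2}.

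The exponent $\theta$ in Theorem~\ref{thm:general} is not claimed to be sharp. We do not know the optimal rate for targets of unbounded support or for asymmetric proposals. Theorem~\ref{thm:particle} excludes $q<1$ because Lemma~\ref{lem:entropy} needs a density, and a particle version of that lemma remains open.

\appendix
\section{Auxiliary results}\label{app}
\subsection{Kernel estimates}
\begin{lemma}\label{lem:kernel}
Inequality \eqref{eq:kG} holds for $x,y\ne0$. Moreover, for all $w,z\in\R^d$,
\begin{equation}\label{eq:taylor}
 \bigl|K(w+z)-K(w)-\one_{|w|\ge1}\,z\cdot\nabla K(w)\bigr|\le C\langle z\rangle^2\langle w\rangle^{q-2}.
\end{equation}
\end{lemma}

\begin{proof}
If $|y|\le|x|/2$, the mean value theorem gives
\[
 |G(x,y)|+|G(y,x)|\le C\bigl(|y|^q+|y||x|^{q-1}\bigr)\le C(|x||y|)^{q/2}(|y|/|x|)^{2\tau}.
\]
The same bound holds for $|k|$, and one factor $(|y|/|x|)^\tau$ absorbs the logarithm. This also covers $|x|\le|y|/2$. In the remaining range, $\Gamma\ge c|x|^q$ and $|k|\le C|x|^q$. There we have $|\log(|x|/|y|)|\le C|x-y|/|x|$ and, for $x\ne y$, $|G|\le|x|^q+|x||x-y|^{q-1}$. Their product is at most $C|x|^q$, which proves \eqref{eq:kG}.

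For $|w|<1$, the left side of \eqref{eq:taylor} is at most $C\langle z\rangle^q$. For $|w|\ge1$ and $|z|\le|w|/2$, use Taylor's formula. Otherwise the left side is at most $C(|z|^q+|z||w|^{q-1})\le C|z|^2|w|^{q-2}$.
\end{proof}

\subsection{The energy identity without second moments}
The following identity is \cite[Proposition~3.2]{DLRR} when $\rho_0\in\PP_2$. We include a proof that covers all admissible data.

\begin{lemma}\label{lem:identity}
For every solution, every Lipschitz function $\varphi$, and $0\le s\le t$,
\begin{equation}\label{eq:test}
 \int\varphi\,d(\rho_t-\rho_s)=\int_s^t\Bigl(-\int\nabla\varphi\cdot\nabla f_u\,d\rho_u+\int\varphi\,dJ(\rho_u)\Bigr)du .
\end{equation}
The function $\E(t)$ is continuously differentiable, and $\E'=-\D$.
\end{lemma}

\begin{proof}
On bounded time intervals, $|\nabla f|\le C$ and $\zeta(x,x+z)\le C|z|$. Approximate $\varphi$ by functions in $C_c^\infty$ with uniformly bounded Lipschitz constants, converging pointwise and with gradients converging almost everywhere. Each $\rho_u$ is a density in $\PP_1$, and $\kappa\in\PP_2$, so dominated convergence gives \eqref{eq:test}.

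Let $B(s,u)$ be the integrand of \eqref{eq:test} at time $u$ for $\varphi=f_s$. It is jointly continuous, because $\nabla f$ is bounded and jointly continuous and $\rho_u$ is narrowly continuous. Also $B(u,u)=-\D(u)$. Since the energy is quadratic,
\[
 \E(t)-\E(s)=\frac12\int(f_t+f_s)\,d(\rho_t-\rho_s)=\frac12\int_s^t\bigl(B(t,u)+B(s,u)\bigr)\,du .
\]
Divide by $t-s$ and let the interval shrink to a point.
\end{proof}

\end{document}
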